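# Consistent Answers of Self-Join-Free Conjunctive Queries under Multiple Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of the consistent answers of self-join-free Boolean conjunctive queries has been fully classified when each relation has one key. When a relation may have several keys, it is known which queries are first-order rewritable, but the boundary of tractability has remained open. We show that, for every self-join-free Boolean conjunctive query and every set of key constraints, computing the consistent answers under subset repairs is in PTIME or is coNP-complete, and that an algorithm tells which. The keys may be composite, overlapping, and arbitrary in number, and the query may contain constants and repeated variables. On edge-labelled graphs in which both attributes of every relation are keys, self-join-free path queries with at least two edges are coNP-complete, while self-join-free cycle queries are in PTIME.

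## 1. Introduction

A database that violates its key constraints has several *repairs*, namely its maximal consistent subsets. Arenas, Bertossi, and Chomicki [2] proposed to accept as answers to a query those that hold on all repairs. For a fixed Boolean query $q$ and fixed keys, this gives the problem CERTAINTY$(q)$ of deciding whether every repair of a given instance satisfies $q$. For conjunctive queries, the problem is in coNP.

Most of what is known concerns one key per relation. Building on [6, 8, 11, 16], Koutris and Wijsen [12, 14] proved that, in this setting, CERTAINTY$(q)$ is first-order rewritable, logspace-complete, or coNP-complete for every self-join-free conjunctive query $q$. With self-joins, classifications are available for queries over one binary relation [1], path queries [9], rooted tree queries [10], and two-atom queries [15].

Relations often have more than one key, and the functional dependencies of a schema in Boyce–Codd normal form amount to a set of keys. Much less is known here. Chomicki and Marcinkowski [3] showed that two keys can make a query with a single atom coNP-complete. The closest work to ours is that of Koutris and Wijsen [13], who proved that first-order rewritability remains decidable for self-join-free queries under multiple keys. To our knowledge, the tractable cases have not been determined.

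Our starting point is the study of queries on graphs by Afrati, Kolaitis, and Vasilakopoulos [1]. They treat cycle queries by redirecting one edge of a repair at a time, so that one cycle is destroyed and at most one is created [1, Lemma 3]. If both attributes are keys, this argument meets a new difficulty. Repairs are now maximal matchings, and a redirected edge can displace an edge that was preventing a match of the query elsewhere. The question is when the displacement still creates at most one new match, and whether this is enough for an efficient algorithm.

Pursuing this question leads to a complete classification. We prove that, *for every self-join-free Boolean conjunctive query $q$ and every set of keys, CERTAINTY$(q)$ is in PTIME or is coNP-complete, and the case that holds can be computed* (Theorem 7). We do not treat self-joins or functional dependencies that are not equivalent to keys.

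We identify two finite obstructions to tractability. In their absence, our algorithm moves one match of the query from repair to repair. It continues until the match disappears or the places it has visited prove that the query is certain.

The algorithm calls the primary-key algorithm of [12] and Edmonds' matching algorithm [4]. Section 3 adapts the attack graphs of [12, 16] and the frugal repairs of [11, 12]. The reductions in Section 4 follow the pattern of constraint logic [7]. Matching and its generalizations have been used for consistent answers before, in [5, 8, 15].

## 2. Preliminaries

Each relation has one or more *keys*. These are nonempty sets of positions, none contained in another. An unconstrained relation has the set of all positions as its key. Two facts of the same relation *touch* on a key if they agree on it. They *conflict* if they are distinct and touch on some key. A set of facts is *consistent* if it has no conflict.

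Fix a self-join-free Boolean conjunctive query $q$, viewed as a set of atoms. Its *terms* are its variables and constants. For an atom $F$, an *$F$-fact* is a fact of the relation of $F$. A *solution* in an instance $I$ is a valuation $\theta$ with $\theta(q)\subseteq I$. An $F$-fact *touches* $\theta$ if it touches $\theta(F)$. Two valuations *conflict in $F$* if their $F$-facts conflict. They are *consistent outside $F$* if they conflict in no other atom.

A set of facts *blocks* a fact if one of its members conflicts with it, and it blocks $\theta$ if it blocks a fact of $\theta(q)$. A repair contains exactly the solutions that it does not block. Hence *some repair falsifies $q$ if and only if some consistent subset of the instance blocks all solutions.*

Since $q$ is self-join-free, we may assume that instances are typed: positions holding different terms take their values from disjoint domains. Homomorphisms preserve types and fix the constants of $q$.

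All sets of terms below contain the constants of $q$. We compare a set of positions of an atom with a set of terms through the terms at those positions. A set $Y$ of terms *respects* an atom $G$ if it contains no key of $G$ or contains all terms of $G$. This property is preserved under intersection. The *agreement set* of two valuations is the set of terms on which they agree. It respects $G$ exactly when they do not conflict in $G$.

Let $\mathrm{cl}(K)$ be the least set containing $K$ that respects all atoms. Let $\mathrm{cl}_F(K)$ be the least one that respects all atoms other than $F$. Valuations that agree on $K$ and are consistent outside $F$ agree on $\mathrm{cl}_F(K)$.

A fact is *used* if it belongs to a solution, and *spare* otherwise. A fact that a homomorphism sends to a spare fact is spare. A position is *private* if it holds a variable that occurs only once in $q$. A key is *idle* if all positions outside it are private, and *useful* otherwise. A spare fact can touch a used fact only on useful keys.

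An *$F$-instance* is an instance whose conflicts are all between $F$-facts.

Suppose that $Y$ respects all atoms other than $F$. Form a graph on the variables outside $Y$ by joining those that share an atom. Let $D_F(Y)$ be the component containing the variables of $F$ outside $Y$. An atom that meets $D_F(Y)$ has all its terms in $D_F(Y)\cup Y$. This has two consequences.

- The complement of $D_F(Y)$ respects all atoms other than $F$.
- If solutions $\theta,\psi$ have agreement set $Y$, then following $\theta$ on $D_F(Y)$ and $\psi$ elsewhere gives a solution with $F$-fact $\theta(F)$. We call it their *splice*.

We use the following part of the primary-key classification.

**Theorem 1** (Koutris and Wijsen [12]). *Suppose that each atom $F$ of a self-join-free query $q$ has exactly one key $\kappa_F$. Draw an arc from $F$ to $G\neq F$ if $D_F(\mathrm{cl}_F(\kappa_F))$ meets $G$. If $\kappa_G\subseteq\mathrm{cl}(\kappa_F)$ for every arc from $F$ to $G$ that lies on a cycle, then CERTAINTY$(q)$ is in PTIME.*

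## 3. Attacks under Multiple Keys

There are two basic ways in which a relation can force a choice between blocking one solution and blocking another.

**Definition 1.** Let $\theta,\psi$ be solutions in an $F$-instance.

- They form a *swap* of $F$ if they conflict in $F$.
- A tuple $(\theta,e,f,\psi)$ is a *contest* of $F$ if $e$ and $f$ are spare $F$-facts that touch, $e$ touches $\theta$ but not $\psi$, and $f$ touches $\psi$ but not $\theta$.

The *ends* of a contest are $(\theta,e)$ and $(\psi,f)$. Its *near keys* are those on which $e$ touches $\theta$, and its *far keys* are those on which $f$ touches $\psi$. A contest is *outer* if $\theta(F)$ and $\psi(F)$ do not touch. A *link* is a swap or an outer contest. The agreement set of a swap or contest is that of $\theta,\psi$.

A contest can be read in either direction. Its near and far keys are useful, and none of them is contained in its agreement set.

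**Lemma 1.**

(a) *Let $\kappa,\kappa'$ be keys of $F$, with $\kappa$ useful and not contained in $Z=\mathrm{cl}_F(\kappa\cap\kappa')$. Then there is a contest with agreement set $Z$ whose only near key and only far key is $\kappa$.*

(b) *Suppose that a spare fact $f$ touches solutions $\theta$ and $\psi$ of an $F$-instance, but on no common key. Then there is a contest with end $(\theta,f)$ and with the agreement set of $\theta,\psi$.*

*Proof.* (a) Take $\theta,\psi$ with agreement set $Z$. On $\kappa$, let $e$ follow $\theta(F)$ and let $f$ follow $\psi(F)$. Fill the other positions with distinct fresh values, except that $e$ and $f$ agree on $\kappa'\setminus\kappa$. Both facts are spare, because each has a fresh value at a position that is not private.

(b) Add a copy of the instance in which every value not taken by $\psi$ is replaced by a fresh one. An original fact and a copied fact agree only where both agree with $\psi$. So the union is an $F$-instance. It folds onto the original, so spare facts stay spare. If $\theta',f'$ are the copies of $\theta,f$, then $(\theta,f,f',\theta')$ is the required contest. ∎

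**Definition 2.** Consider a link of $F$ with agreement set $Z$, and let $Z_0=\mathrm{cl}_F(Z\cap\mathrm{terms}(F))$. The *range* of the link is $D_F(Z_0)$. We say that $F$ *attacks* $G\ne F$ if the range of some link of $F$ meets $G$.

The range contains $D_F(Z)$. If it meets $G\neq F$, then it meets every key of $G$, because its complement respects $G$.

Every link can be made *tight*, meaning that its two solutions differ exactly on its range, without changing its $F$-facts. First give both solutions fresh values outside $Z_0\cup\mathrm{terms}(F)$. The result maps homomorphically to the original link. Then replace one solution by the splice.

The next lemma adapts an argument for primary keys from [12].

**Lemma 2.**

(a) *Suppose that the range $D$ of a link of $F$ meets $G\ne F$. If $Y$ contains the terms of $F$ and respects all atoms other than $G$, then $D_G(Y)\subseteq D$.*

(b) *Any two atoms in a strong component of the attack graph are joined by a path of mutual attacks.*

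*Proof.* (a) The set $Z_0$ of the link contains no key of $G$. So $Z_0\cap Y$ respects all atoms other than $F$, and the minimality of $Z_0$ gives $Z_0\subseteq Y$. Thus $D_G(Y)$ avoids $Z_0$. It is connected to the variables of $G$ outside $Z_0$, all of which lie in $D$.

(b) If $F$ attacks $G$ and $G$ does not attack $F$, then $F$ attacks every atom that $G$ attacks. This follows from (a), with $Y$ the complement of the range of a link of $G$.

Divide the component into classes connected by mutual attacks, and suppose that $F$ attacks an atom $G$ of another class. By the preceding observation, $F$ attacks every atom reachable from $G$ without entering the class of $F$. One such atom $G'$ attacks a member of the class of $F$. By the same observation, $G'$ attacks that whole class. So $F$ and $G'$ attack each other, a contradiction. ∎

Let $C$ be an *initial* strong component of the attack graph, that is, one that no outside atom attacks. Let $W$ be its set of variables. Let $q_C$ be obtained from $q$ by deleting $C$ and replacing the variables of $W$ with distinct new constants.

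**Theorem 2.** *CERTAINTY$(q_C)$ reduces to CERTAINTY$(q)$. If CERTAINTY$(q_C)$ is in PTIME, then CERTAINTY$(q)$ reduces in polynomial time to its restriction to instances that are consistent outside $C$.*

*Proof.* For the first statement, add one fact for each atom of $C$, using the new constants.

For the second, let $\Theta$ be the set of valuations $w$ of $W$ such that $w(C)\subseteq I$ and every repair satisfies $w(q\setminus C)$. This set can be computed in polynomial time. We claim that $q$ is certain if and only if every repair of the relations of $C$ contains $w(C)$ for some $w\in\Theta$.

The condition is clearly sufficient. Suppose that a repair $r_C$ of the relations of $C$ violates it. Extend $r_C$ to a repair $r$ of $I$ for which the set $\Omega(r)$ of restrictions to $W$ of solutions is minimal under inclusion. Suppose that $w\in\Omega(r)$, with solution $\theta$. Fix a repair $r^*$ that falsifies $w(q\setminus C)$. Among the extensions with the same set $\Omega$, we may assume that $r$ maximizes $|r\cap r^*|$.

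Some $e\in r^*$ conflicts with $\theta(G)$ for some $G\notin C$. Insert $e$ into $r$, delete the facts that conflict with it, and extend to a repair $r'$. We have $|r'\cap r^*|>|r\cap r^*|$, so a contradiction follows if $\Omega(r')\subseteq\Omega(r)$.

Let $\psi$ be a solution in $r'$ but not in $r$. Then $\psi(G)$ conflicts with a deleted fact $f$. Work in the $G$-instance $r\cup r'$. The ranges of links of $G$ avoid $W$. Hence, if solutions $\chi,\psi$ have the agreement set of a link, their splice has the $G$-fact of $\chi$ and agrees with $\psi$ on $W$. There are three cases.

- If $f=\chi(G)$ is used, splice along the swap $\chi,\psi$.
- If $e$ and $f$ are spare, then $(\theta,e,f,\psi)$ is a contest. Either it is outer or $\theta,\psi$ form a swap. Splice $\theta$ and $\psi$.
- If $f$ is spare and $e=\chi(G)$ is used, then either $e=\psi(G)$, or Lemma 1(b) gives an outer contest with the agreement set of $\chi,\psi$. So some solution through $e$ agrees with $\psi$ on $W$. It forms a swap with $\theta$, and we splice again.

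In each case we obtain a solution in $r$ that agrees with $\psi$ on $W$. Thus $\Omega(r)=\emptyset$, which proves the claim.

Now extend each $w\in\Theta$ with fresh nulls, form the resulting facts for $q\setminus C$, and chase them with the keys. These facts map into every repair of $I$ by a homomorphism that fixes the old values, and chase steps preserve this. So the chase succeeds. Use its result in place of the relations outside $C$. The restrictions to $W$ of the solutions of the new instance are exactly the members of $\Theta$. By the claim, the answer is unchanged. ∎

## 4. coNP-Hardness

We give two obstructions to tractability. Both reductions glue together copies of small instances, so we first show that gluing has no unintended effects.

A *gadget* consists of the facts of some solutions, its *terminals*, together with some spare facts. A *network* is a connected bipartite graph of *nodes* and copies of gadgets, in which each copy is adjacent to one node for each terminal. Its instance is the disjoint union of the copies, with the terminals at each node identified term by term. We regard each node as a solution.

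A path *cuts* a term if two consecutive nodes on it come from terminals that differ on that term. It cuts a key if it cuts one of its terms. A term is *global* if no gadget has two terminals that differ on it.

**Lemma 3.** *Suppose that every path of length $d$ cuts every term that is not global, and that the girth is sufficiently large in terms of $d$ and $q$. Then no two values of one copy are identified, and the following hold.*

(a) *If facts of different copies touch on a key, then some path between the copies does not cut the key, and each fact touches the node at its end of this path on that key.*

(b) *A fact that is spare in its copy is spare in the network.*

*Proof.* Call a value *local* unless it is the common value of the nodes on a global term. A local value spreads only along paths that do not cut its term, so it occurs within a bounded distance. Short paths are unique. This gives the first assertion and (a).

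Take a solution and one of its facts $g$. Keep the facts connected to $g$ through shared local values, and replace the others with the facts of a nearby node. The result is a solution through $g$ within a ball of bounded radius, which is a tree.

The instance of a tree retracts onto any one of its copies: send each outside value to the value of the same term at the node where its branch is attached. This proves (b). ∎

Both reductions use the following scheme. A *part* has some nodes as its *outlets* and can *serve* some of them.

- A *switch* has two or three outlets and can serve any proper subset of them.
- A *fork* has a *stem* and two *branches*. It can serve the stem or both branches, but never the stem and a branch.

Take a 3-CNF formula. After adding tautological clauses, we may assume that it is connected and that every literal occurs. For each variable, take a switch whose two outlets stand for its literals. From each of these, grow a binary tree of forks, with stems towards the root and one leaf for each occurrence of the literal. For each clause, put a switch on its three leaves.

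*All nodes can be served if and only if the formula is satisfiable.* If a variable switch serves the root of a literal, its tree can serve all the other nodes of that tree. Otherwise every fork of the tree must serve its stem, and the leaves are left to the clause switches. Each clause switch must omit one leaf. When the formula is satisfiable, we can serve every node exactly once. None of this changes if a node is replaced by a chain of two-outlet switches.

A swap or contest $\lambda$ of $F$ gives a *$\lambda$-switch*. Glue two or three copies of $\lambda$ at their solution $\psi$, the *centre*, and take the copies of $\theta$ as outlets. For a swap, the $F$-facts conflict pairwise. For a contest, $e_i$ blocks only the $i$-th outlet and $f_i$ only the centre. The only conflicts among these spare facts are between $e_i$ and $f_i$, and between $f_i$ and $f_j$. In both cases, these facts can consistently block the centre and any proper subset of the outlets, but not the centre and all outlets.

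The first obstruction involves one relation.

**Definition 3.** A *fork of $F$* consists of two contests $(\theta_0,e,f_1,\theta_1)$ and $(\theta_0,e,f_2,\theta_2)$ in one $F$-instance, where $f_1$ and $f_2$ do not conflict and may be equal. It is *hard* if there is a contest $\lambda$ of $F$ such that:

1. no two of $\theta_0,\theta_1,\theta_2$ agree on a near key of $\lambda$;
2. the agreement set of $\lambda$ contains no key on which $e$, $f_1$, or $f_2$ touches some $\theta_i$.

**Theorem 3.** *If some atom has a hard fork, then CERTAINTY$(q)$ is coNP-hard.*

*Proof.* Use $\lambda$-switches and the given fork, with stem $\theta_0$. Each of the two contests $\Phi_1,\Phi_2$ of the fork also acts as a two-outlet switch. Replace every node of the scheme by a long chain of the form

$$\lambda\text{-switch},\ \Phi_1,\ \lambda\text{-switch},\ \Phi_2,\ \ldots,\ \lambda\text{-switch}.$$

Each period of the chain cuts every term that is not global. So Lemma 3 applies for a suitable constant chain length. We obtain an $F$-instance whose used $F$-facts are those of the nodes, including the centres.

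Suppose that a spare fact touches an outlet $x$ of its part on a key. By conditions 1 and 2, and because $\lambda$ cuts its own near keys, this key is cut between $x$ and every other node of the next part. By Lemma 3(a), spare facts therefore block nodes of their own part only. Spare facts of different parts conflict only if they block the same node.

If the formula is satisfiable, serve each outlet exactly once. The corresponding spare facts are consistent and block all solutions. Conversely, a falsifying repair contains no used $F$-fact. Its spare facts thus block all nodes, and they serve the outlets according to the rules. ∎

The second obstruction involves two relations. Case (A) corresponds to the strong cycles of [12].

**Theorem 4.** *Let $\lambda$ be a link of $F$ whose range meets $G\ne F$, and let $\mu$ be a link of $G$ whose range meets $F$. Let $Y$ respect all atoms other than $F$. Then CERTAINTY$(q)$ is coNP-hard in each of the following cases.*

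(A) *$Y$ contains all terms of $G$ and no key of $F$.*

(B) *$\lambda$ is a contest, and $Y$ contains a key of $F$ but no near key of $\lambda$.*

*Proof.* Make both links tight. Replace $Y$ by the complement of $E=D_F(Y)$, which preserves the hypotheses. The *twin* gadget consists of two solutions $\theta_1,\theta_2$ that differ exactly on $E$.

To build a fork, take a twin. Attach a two-outlet $\mu$-switch to $\theta_1$, and a two-outlet $\lambda$-switch to each $\theta_i$. The free outlet of the $\mu$-switch is the stem, and the other free outlets are the branches.

Use $\lambda$-switches for variables and clauses. Replace the nodes of the scheme by long chains so that switches of $F$ and of $G$ alternate. These are made from $\lambda$ and $\mu$, with one exception. If $E$ meets $G$, then we are in case (B) and the twin is a swap, and we use it for every second $F$-switch in the chains. If $E$ does not meet $G$, then $E$ lies in the range of $\mu$ by Lemma 2(a). In either case, Lemma 3 applies.

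Each $F$-switch cuts all keys of $G$, and each $G$-switch cuts all keys of $F$. Across the twin of a fork, $F$-facts can touch only on a key contained in $Y$. In case (B), no other fact of the attached $\lambda$-switch touches $\theta_i(F)$ on such a key. Hence every conflict lies within one switch, apart from the conflict between $\theta_1(F)$ and $\theta_2(F)$ in case (B).

Next, we show that every solution $\sigma$ has the same $F$-fact and $G$-fact as some node. By Lemma 3(b), all its facts are facts of nodes. Its $F$-fact and $G$-fact are connected through local values, along the range of $\lambda$. So, as in the proof of that lemma, we may work in a tree.

Suppose that the two terminals of a copy differ on the set $D$. This set is connected, and the two sides of the copy share no value of a variable in $D$. So the facts of $\sigma$ for atoms that meet $D$ all come from one side. Every such $D$ meets $F$. If $\sigma(F)$ comes from a node $x$ and $\sigma(G)$ from a node $y$, then no $D$ between $x$ and $y$ meets $G$. Hence $\sigma(G)=x(G)$. It therefore suffices to block the nodes.

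It remains to check that the fork follows the rules.

- To serve the stem, let the $\mu$-switch block it, and let the $\lambda$-switches block $\theta_1,\theta_2$.
- To serve the branches, let the $\lambda$-switches block them, and let the $\mu$-switch block $\theta_1$. In case (A), this also blocks $\theta_2$. In case (B), add $\theta_1(F)$ to block $\theta_2$.
- If the $\mu$-switch blocks the stem in a falsifying repair, then the repair contains $\theta_1(G)$ and $\theta_2(G)$. It therefore contains neither $\theta_i(F)$. Each $\theta_i$ is then blocked by its $\lambda$-switch, which cannot also block its branch.

Thus a falsifying repair exists if and only if the formula is satisfiable. ∎

**Example 1.** Let $q$ be the path $R_1(x_0,x_1),\ldots,R_k(x_{k-1},x_k)$ with $k\ge2$, where both attributes of each relation are keys. Lemma 1(a) gives outer contests of the first and last atoms, with near keys $x_0$ and $x_k$, whose ranges contain all variables. Case (B) applies with $Y=\{x_1,\ldots,x_k\}$. So CERTAINTY$(q)$ is coNP-complete.

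## 5. Polynomial-Time Computability for One Inconsistent Relation

In this section, $F$ is an atom without a hard fork. We first show that its useful keys are arranged in levels.

**Lemma 4.**

(a) *If $\kappa,\kappa'$ are useful keys, then $\mathrm{cl}_F(\kappa)=\mathrm{cl}_F(\kappa')$, or one of the keys is contained in $\mathrm{cl}_F(\kappa\cap\kappa')$.*

*Consequently, the closures of the useful keys form a chain $L_1\subset\cdots\subset L_t$. A key has level $h$ if its closure is $L_h$. The level of an end $(\theta,e)$ is the least level of a key on which $e$ touches $\theta$.*

(b) *If some contest has an end of level $h$, then every contest with an end of higher level has an agreement set containing $L_h$.*

(c) *Take three solutions of an $F$-instance, no two of which agree on $L_h$. Consider the spare facts that touch them only on keys of level at least $h$. These facts form no fork with the three solutions, and none of them touches all three.*

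*Proof.* Let $(\theta,e,f,\psi)$ be a contest with agreement set $Z$ and a near key $\kappa$. Add a solution $\theta'$ that follows $\theta$ on $\mathrm{cl}_F(\kappa)$ and is fresh elsewhere. This gives a fork with stem $\psi$ and branches $\theta,\theta'$. The fork is hard if there is a contest $\lambda$ such that:

- no near key of $\lambda$ is contained in $Z$ or in $\mathrm{cl}_F(\kappa)$;
- the agreement set of $\lambda$ contains no near or far key of the first contest.

For (a), suppose that neither key lies in $\mathrm{cl}_F(\kappa\cap\kappa')$ and that $\kappa'\not\subseteq\mathrm{cl}_F(\kappa)$. Apply this construction to the contests that Lemma 1(a) gives for $\kappa$ and for $\kappa'$.

For (b), first let $h$ be the lower of the two levels of a contest. Apply the construction at a key of level $h$. A contest $\lambda$ with a near end of higher level, whose agreement set does not contain $L_h$, would make the fork hard. Taking the given contest itself as $\lambda$ shows that the two ends of any contest have equal levels. This proves (b) in general.

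For (c), such a fork would be hard, with either of its contests as $\lambda$. If $f$ touches all of $\theta,\psi,\chi$, make the copy in the proof of Lemma 1(b). Then $(\theta',f',f,\theta)$ and $(\theta',f',f,\chi)$ form a fork of the kind just excluded. ∎

The next lemma turns the absence of forks into a matching problem.

**Lemma 5.** *Consider a finite set of items with a symmetric, irreflexive conflict relation. Each item $e$ covers a set $c(e)$ of at most two elements of a set $A$. Suppose that*

$$|(c(f_1)\cup c(f_2))\setminus c(e)|\le1$$

*whenever $e$ conflicts with $f_1$ and $f_2$, the items $f_1,f_2$ do not conflict (they may be equal), and $c(e)\not\subseteq c(f_1)\cup c(f_2)$. Then, in polynomial time, one can find a conflict-free cover of $A$ or determine that none exists.*

*Proof.* Discard the items that cover nothing. View the others as edges on $A\cup\{\infty\}$, where $\infty$ is the second end of an item that covers one element. In a minimal cover, every edge has an end in $A$ that belongs to no other edge. By the hypothesis with $f_1=f_2$, two conflicting edges of a minimal cover share an end.

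For $v\in A\cup\{\infty\}$, consider the edges that join $v$ to an element of $A$, and colour each by that element. Let $\Gamma_v$ be the graph of conflicts between such edges of different colours. By hypothesis, a path in $\Gamma_v$ on three vertices of distinct colours closes to a triangle.

A component of $\Gamma_v$ with at least three colours is complete multipartite, with the colours as its parts. Indeed, it contains a triangle. Extend the triangle to a maximal vertex set $M$ in which all pairs of different colours are adjacent. A vertex outside $M$ adjacent to $m\in M$ would be adjacent to all members of a third colour. Through one of these, it would also be adjacent to all members of the colour of $m$. This contradicts maximality.

Define the *slots* of $v$ as follows. A component in which all pairs of different colours are adjacent is one slot. Any other component has two colours, and each colour class is a slot. Each $a\in A$ has one more slot, holding its edges to $\infty$. Every item now joins two slots.

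We claim that a conflict-free cover exists if and only if this graph of slots has a matching that meets a slot of every $a\in A$. In a minimal conflict-free cover, two edges with a common end have different colours there, so they lie in different slots. Conversely, take a minimal matching of the stated kind. It is a minimal cover. Two of its edges can conflict only if they occupy the two slots of one component. Replace them by a non-conflicting pair from those slots. The ends do not change, each edge is replaced at most once, and no new conflict arises.

Finally, if $a$ has $s$ slots, add $s-1$ vertices adjacent to all of them. We now need a matching that covers all slots of all elements of $A$. One can be found by weighted matching [4]. ∎

**Theorem 5.** *Suppose that $F$ has no hard fork. Given an $F$-instance, one can find in polynomial time a consistent set of spare facts that blocks all used $F$-facts, or determine that none exists. In particular, CERTAINTY$(q)$ is in PTIME on $F$-instances.*

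*Proof.* We solve a more general task by downward induction on $h$. We are given a set $S$ of used $F$-facts and a set $B$ of spare facts that touch them only on keys of level at least $h$. We must block $S$ with a consistent subset of $B$. For $h=t+1$, this is possible exactly when $S$ is empty. The case $h=1$ gives the theorem.

Partition $S$ into *groups* according to the values on the keys of level $h$. A fact *hits* a group if it touches its members on such a key. It then blocks the whole group.

We use the following observation. Let $T\subseteq B$ be consistent, and let $e\in B$ block a fact $\theta(F)\in S$ that $T$ does not block. Insert $e$ and delete the facts that conflict with it. If this unblocks $\psi(F)\in S$, then $(\theta,e,f,\psi)$ is a contest for some deleted $f$.

Suppose first that no contest has an end of level $h$. Set aside the groups that are hit by a member of $B$, and solve the remaining task by induction. Then block the groups set aside by inserting facts that hit them, as needed. By the observation, nothing becomes unblocked.

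Now suppose that some contest has an end of level $h$. Call a group *easy* if it can be consistently blocked by members of $B$ that do not hit it. We test this by induction. Every other group must be hit.

Apply Lemma 5, letting $c(e)$ be the set of groups that $e$ hits and that are not easy. If $e$ hits one group and touches a member of another, then it hits the second group too. Otherwise Lemma 1(b) would give a contest that contradicts Lemma 4(b). The hypotheses of Lemma 5 therefore follow from Lemma 4(c).

If there is no cover, the task has no solution. Otherwise, start with the cover and treat the easy groups in turn. While a member of the current group is unblocked, insert a fact that blocks it, taken from the consistent set found for that group. By the observation and Lemma 4(b), only members of this group can become unblocked. Each insertion adds a fact of that set and deletes none of its facts, so the process ends. The recursion has constant depth, and the total time is polynomial. ∎

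## 6. Polynomial-Time Computability for Attack Cycles

Call a strong component $C$ *tame* if no atom of $C$ has a hard fork and no two atoms of $C$ satisfy the hypotheses of Theorem 4. Until the end of the proof of Theorem 6, $C$ is tame and has at least two atoms, and the instance is consistent outside $C$. As before, $W$ is the set of variables of $C$. A set $K$ is *determining* if $W\subseteq\mathrm{cl}(K)$.

**Lemma 6.** *For $F\in C$, every key of $F$ is determining and useful, and both ends of every outer contest of $F$ have level 1.*

*Proof.* If $F$ and $G$ attack each other, then $\mathrm{cl}(\mathrm{terms}(G))$ contains the terms of $F$, since case (A) does not apply. By Lemma 2(b), all keys of atoms in $C$ are determining.

The complement of the range of an outer contest of $F$ respects all atoms and omits a variable of $F$. So the range meets every atom of $C$, including one that attacks $F$. Since case (B) does not apply, $\mathrm{cl}_F(\kappa)$ contains a near key and a far key of the contest for every key $\kappa$ of $F$. Taking $\kappa$ of level 1 proves the last assertion.

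Suppose that $\kappa$ is idle. Every other key has a private position outside $\kappa$, so $\mathrm{cl}_F(\kappa)$ contains no useful key. Hence $F$ has no outer contest, and it attacks another atom through a swap. The agreement set $Z$ of this swap omits a non-private position of $F$. So $Z$ contains no idle key, and it contains some useful key $\kappa_1$. Lemma 1(a), applied to $\kappa_1$ and $\kappa$, gives a contest whose agreement set lies in $Z\cap\mathrm{cl}_F(\kappa)$. This contest is outer, a contradiction. ∎

Write $L_F$ for the set $L_1$ of $F$. Keys of level 1 are *main*, and the others are *minor*. The *head* of an $F$-fact is its restriction to the positions whose terms lie in $L_F$. The $F$-head of $\theta$ is the head of $\theta(F)$. A fact *hits* $\theta$ if it touches $\theta$ on a main key, which depends only on the head. Two solutions *cross* in $F$ if their $F$-facts touch on a main key but have different heads.

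If $\kappa$ is main and $\kappa'$ is minor, Lemma 4(a) gives

$$\mathrm{cl}_F(\kappa\cap\kappa')=L_F.\tag{1}$$

In particular, $\kappa\cap\kappa'$ is a determining set of head positions.

**Lemma 7.** *Let $F\in C$, and let $\theta,\psi,\chi$ be pairwise consistent outside $F$.*

(a) *If $\theta(F)$ and $\psi(F)$ touch, they have the same head.*

*In (b)–(d), assume that the valuations mentioned have distinct $F$-heads.*

(b) *An $F$-fact that touches $\theta$ and $\psi$ hits both. No $F$-fact touches all of $\theta,\psi,\chi$.*

(c) *Suppose that $F$-facts $e,f$ touch, that $e$ touches $\theta$ but not $\psi$, and that $f$ touches $\psi$ but not $\theta$. Then $e$ hits $\theta$ and $f$ hits $\psi$.*

(d) *If $(\theta,e,f_1,\psi)$ and $(\theta,e,f_2,\chi)$ are both as in (c), then $f_1$ and $f_2$ conflict.*

*Proof.* Part (a) holds because $L_F\subseteq\mathrm{cl}_F(\kappa)$ for every key $\kappa$. For the rest, work in the $F$-instance formed by the valuations and facts mentioned.

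The fact in (b) is spare by (a). It hits both solutions by Lemmas 1(b) and 6. It cannot touch a third by Lemma 4(c).

In (c) and (d), suppose that $e=\sigma(F)$ is used. Then $\sigma$ has the head of $\theta$. By (b), the fact $f$ (or $f_1$) hits $\sigma$ and therefore $\theta$, a contradiction. By symmetry, all the facts are spare. Now (c) follows from Lemma 6, and (d) from Lemma 4(c). ∎

Call a set of terms *semi-closed* if it respects the atoms outside $C$, and contains all terms of an atom of $C$ whenever it contains a main key of that atom.

**Lemma 8.**

(a) *A semi-closed set respects all atoms. Hence two solutions that conflict do so on some main key.*

(b) *If two solutions cross in $H$ and conflict only in $F$ and $H$, then they conflict on a main key of $F$.*

*Proof.* (a) A minimal counterexample $Y$ contains a minor key $\kappa'$ of some $F$ and no main key of $F$. Its proper subset $Y\cap L_F$ is semi-closed. For a main key $\kappa$, this subset contains $\kappa\cap\kappa'$ but not $\kappa$. By (1), it is a smaller counterexample.

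(b) By Lemma 7(a), the solutions do conflict in $F$. Suppose that their agreement set $Y$ contains a minor key of $F$ but no main key. By (1), $Y\cap L_F$ fails to respect an atom other than $F$. This atom must be $H$, so $L_F$ contains all terms of $H$. Now $Y\cap L_F$ contains a main key of $H$ and no key of $F$, and it respects all atoms other than $H$. Thus it contains $L_H$, which contradicts crossing. ∎

Choose one solution for each restriction to $W$ that occurs, and call these the *matches*. By the facts of a match we mean its facts in the relations of $C$. Distinct matches that agree on a determining set must conflict. In particular, distinct matches that do not conflict have different heads in every atom of $C$.

A *state* is a consistent set of facts of the relations of $C$ that contains the facts of every match it does not block. These matches are *live*. Every repair of these relations is a state, and a state without live matches extends to a falsifying repair.

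Let $\theta$ be live, and let $e$ conflict with $\theta(F)$. A *step at $\theta$ with $e$* inserts $e$ and deletes the facts that conflict with it. If this unblocks some matches, the step chooses one of them, $\psi$, and adds its facts.

**Lemma 9.** *A step produces a state in which $\psi$, if it exists, is the only new live match. The matches $\theta$ and $\psi$ are consistent outside $F$. They have the same $F$-head if $e$ has the head of $\theta(F)$ or does not hit $\theta$.*

*Proof.* A newly unblocked match was blocked only in $F$, so it is consistent with $\theta$ outside $F$. Suppose that such a match $\psi$ has a different $F$-head, and let $f$ be a deleted fact that blocked it. By Lemma 7(a), $f\ne\theta(F)$ and $e\ne\psi(F)$. So $(\theta,e,f,\psi)$ is as in Lemma 7(c). Hence $e$ hits $\theta$, and $f$ touches $\psi$ on a main key $\kappa$.

If $e$ had the head of $\theta(F)$, then $f$ would touch $e$ on a minor key $\kappa'$. The matches $\theta,\psi$ would agree on $\kappa\cap\kappa'$, contrary to (1). This proves the last assertion.

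It remains to show that any two newly unblocked matches $\psi_1,\psi_2$ conflict, so that adding one blocks the others. Suppose that they do not. Then their heads differ. If both heads differ from that of $\theta$, we contradict Lemma 7(d).

So suppose that $\psi_1$ has the head of $\theta$. By the first paragraph, applied to $\psi_2$, the fact $e$ hits $\theta$ and hence $\psi_1$. Thus $e=\psi_1(F)$. The deleted fact that blocked $\psi_2$ touches both $\psi_1$ and $\psi_2$. By Lemma 7(b), it hits $\psi_1$ and hence $\theta$. But it does not touch $\theta$. ∎

The algorithm works in phases. A phase starts from a state with a live match and fixes the set $\Lambda$ of the other live matches. A *token* is a match $\theta\notin\Lambda$ for which we have found a state with live set exactly $\Lambda\cup\{\theta\}$. We store this state with the token. The phase *succeeds* when it finds a state with at most $|\Lambda|$ live matches. By Lemma 9, a step at a token gives either success or a token.

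To *slide* towards a consistent set $S$, repeatedly make a step at the current token with a fact of $S$ that blocks it. Each step adds a fact of $S$ and deletes none of its facts. So, within $|S|$ steps, we succeed or reach a token that $S$ does not block.

The following lemma is what allows us to pass from multiple keys to primary keys.

**Lemma 10.** *Given two tokens that cross, we can succeed in polynomial time.*

*Proof.* Let $\theta,\theta'$ cross in $F$, with states $T,T'$. We show that, unless we succeed, we can find a token that crosses $\theta'$ and whose state shares more facts with $T'$ than $T$ does. Iterating then proves the lemma.

Slide from $T$ towards $T'$, starting with $e=\theta'(F)$. The fact $e$ stays in the state and blocks every match with the $F$-head of $\theta$. By Lemma 7(a):

$(*)$ A match that is not blocked by $e$ and is consistent with $\theta$ outside $F$ does not conflict with $\theta$.

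The slide ends at $\theta'$, which conflicts with $\theta$ outside $F$. Stop it at the first step after which some fact other than $e$ blocks $\theta$. By $(*)$, this is not the first step. Say that it inserts an $H$-fact $g$ at the token $\psi$ and produces the token $\chi$.

Before this step, the state contains all facts of $\theta$ outside $F$. So $\psi$, which differs from $\theta$, does not conflict with it. Also, $\chi$ can conflict with $\theta$ only in $F$ and $H$.

The fact $g$ conflicts with $\theta(H)$. Otherwise the facts of $\theta$ outside $F$ would survive, $(*)$ would apply to $\chi$, and the step would add nothing that blocks $\theta$. By Lemma 7(b), $g$ hits both $\theta$ and $\psi$.

The $H$-head of $\chi$ differs from those of $\theta$ and $\psi$. Otherwise $g$ would hit $\chi$, and so would equal $\chi(H)$. By Lemma 7(a), it would have the head of $\psi(H)$. Then $\psi(H)$ would hit $\theta$, which is impossible.

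The step deleted a fact $f$ that conflicts with $g$ and with $\chi(H)$. Since $e,g\in T'$, we have $f\ne e$. Hence $f$ blocks neither $\theta$ nor $\psi$. If $\chi$ and $\theta$ were consistent outside $H$, then $(\chi,f,g,\theta)$ and $(\chi,f,g,\psi)$ would contradict Lemma 7(d).

Therefore $H\ne F$, and $\chi$ conflicts with $\theta$ in $F$. By Lemma 8(a), they conflict on a main key of $F$ or of $H$. In the second case they cross in $H$, and Lemma 8(b) applies. So $\theta(F)$ hits $\chi$ in either case. The $F$-heads of $\theta$ and $\chi$ differ, because $e$ does not block $\chi$.

Now make a step at $\chi$ with $\theta(F)$. It deletes only $e$ and $\chi(F)$. Let $\omega$ be the new token. Since $\theta(F)$ does not block it, its $F$-head differs from those of $\chi$ and $\theta'$. By Lemma 7(a), the deleted fact that blocked $\omega$ is $e$, and $e\ne\chi(F)$. Lemma 7(c), applied to $(\chi,\theta(F),e,\omega)$, shows that $e$ hits $\omega$. Thus $\omega$ crosses $\theta'$.

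Neither $e$ nor $\chi(F)$ belongs to $T$. So the final state contains $T\cap T'$, as well as $g\in T'\setminus T$. ∎

**Theorem 6.** *If $C$ is a tame strong component, then CERTAINTY$(q)$ is in PTIME on instances that are consistent outside $C$.*

*Proof.* If $C$ has one atom, use Theorem 5. Otherwise, let $K$ be the set of tokens found so far in a phase. We show how, in polynomial time, to succeed, find a new token, or prove that $q$ is certain. This suffices, since the number of phases and the size of $K$ are bounded by the number of matches.

By Lemma 10, we may assume that no two members of $K$ cross. A *cell* is the set of $F$-facts of members of $K$ that have a given head, for some $F\in C$. Facts of members of $K$ that touch on a main key therefore lie in the same cell. A *cluster* is a connected component of the graph of conflicts on $K$. Each cell belongs to one cluster. We perform three tests.

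*Test 1: blocking a cell without hitting it.* Let $B$ be a cell containing $\theta(F)$, where $\theta\in K$. Extend the state of $\theta$ to a repair $r$, which has the same live matches. Let $J$ be the $F$-instance obtained from $r$ by restoring all $F$-facts. Apply Theorem 5 to the subinstance whose $F$-facts are those in $B$ and the spare facts of $J$ that do not hit $\theta$.

If we obtain a blocking set, slide from $r$ towards it. By Lemma 9, all tokens reached are solutions in $J$ with the $F$-head of $\theta$. We either succeed or reach a token whose $F$-fact is outside $B$. This token is new.

Otherwise, every fact of $B$ is used, since a spare one would block the rest. By Lemma 7(a), every fact that touches a member of $B$ without hitting $\theta$ is then spare in $J$. So no consistent set of facts that do not hit $\theta$ blocks all of $B$.

*Test 2: blocking a cluster with its own facts.* For a cluster $Q$, we ask whether one fact can be chosen from each of its cells so that no member of $Q$ has all its facts chosen. We express this using a self-join-free query with one key per atom. Its atoms are as follows.

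- Each $F\in C$, with the head positions as its key.
- One unconstrained atom containing all terms of $q$.
- For each $G\notin C$ and each key of $G$, two atoms with that key and the terms of $G$.
- For each $F\in C$ and each main key of $F$, two atoms with that key and the terms of the head.

Fill the relations with the projections of the members of $Q$. The doubled relations are consistent, so the repairs correspond to the choices. The solutions are exactly the members of $Q$.

In the graph of Theorem 1, only atoms of the first kind have outgoing arcs. For any other atom, the closure of its key under the remaining atoms contains all its terms. The closure of any head in the new query is semi-closed, so it contains $W$ by Lemmas 6 and 8(a). Theorem 1 therefore decides our question in polynomial time. Fixing the cells one at a time produces a suitable choice $P$ if there is one.

The set $P$ may have conflicts on minor keys. We remove them one relation at a time, maintaining that $P$ has at most one fact in each cell and contains no member of $Q$. For $F\in C$, consider the members of $Q$ whose facts outside $F$ all lie in $P$. Keep only the chosen $F$-facts in their cells.

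Two such members with different $F$-heads conflict on no main key. By Lemma 8(a), they do not conflict at all, so they agree on no determining set. By (1), the kept facts are thus consistent. Extend them to a maximal consistent set of $F$-facts of members of $Q$. Both properties of $P$ are maintained.

At the end, $P$ is a maximal consistent set of facts of members of $Q$, so it blocks all of $Q$. Slide towards it from a member of $Q$. By Lemma 9, each step at a member of $Q$ preserves the head in the relation concerned. The next token is therefore in $Q$ or is new. So we succeed or find a new token.

*Test 3: hitting every cluster from outside.* Suppose that the first two tests fail for all cells and clusters. Take as items the facts of the relations of $C$ that belong to no member of $K$. Let $c(e)$ be the set of clusters with a member that $e$ hits. Members of different clusters do not conflict and have different heads. By Lemma 7(b) and (d), Lemma 5 applies.

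If there is no conflict-free cover, then $q$ is certain. Indeed, take any repair. Its items miss some cluster $Q$. If the repair had no fact from some cell of $Q$, it would block that cell without hitting it, contrary to Test 1. So it has a fact from each cell of $Q$. By Test 2, it contains a member of $Q$.

Suppose that there is a cover. For each cluster, choose a member, its *root*, and an item of the cover that hits it. Let $S$ consist of these items, so that $S$ blocks the roots. Order $K$ with the roots first, so that every other member conflicts with an earlier one. Go through the members in this order, adding to $S$ each of their facts that keeps $S$ consistent.

We claim that $S$ blocks every member $\theta$ that is not a root. Let $\psi$ be the earliest member that conflicts with $\theta$. By Lemma 8(a), $\psi(F)$ and $\theta(F)$ are distinct facts of one cell, for some $F$. If $\psi(F)$ was added, we are done. Otherwise it conflicted with a fact $g$ already in $S$. This fact is either an item that hits a root $\omega$, or the $F$-fact of a member $\omega$ preceding $\psi$.

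If $g$ did not hit $\psi$, it would touch $\psi$ on a minor key. By (1), $\omega$ and $\theta$ would agree on a determining set, and so they would conflict. But $\omega\ne\psi$, and $\omega$ either precedes $\psi$ or is the root of its cluster. This contradicts the choice of $\psi$.

So $g$ hits $\psi$, and hence $\theta$. It cannot equal $\theta(F)$, since then again a member preceding $\psi$ would conflict with $\theta$. Thus $g$ blocks $\theta$, which proves the claim.

Since $S$ blocks all of $K$, sliding towards $S$ gives success or a new token. ∎

**Example 2.** Let $q$ be the cycle $R_1(x_1,x_2),\ldots,R_k(x_k,x_1)$, where both attributes of each relation are keys. Distinct solutions of an $F$-instance agree on no variable. By Lemma 1(a), all atoms form one strong component.

In a fork, $f_1$ and $f_2$ touch $e$ on the same key, so they are equal. They touch $\theta_1$ and $\theta_2$ on the other key, so $\theta_1=\theta_2$, and the fork is not hard. Theorem 4 does not apply either, since its set $Y$ would contain all variables. Hence CERTAINTY$(q)$ is in PTIME.

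Bipartite matching reduces to the complement of this problem. Given a bipartite graph with sides $A$ and $B$, take a separate solution $\theta_a$ for each $a\in A$, and add $R_1(\theta_a(x_1),b)$ for each edge $ab$. A falsifying repair exists exactly when some matching saturates $A$.

Theorems 2, 3, 4, and 6 together give the classification.

**Theorem 7.** *Let $q$ be a self-join-free Boolean conjunctive query over a schema with any number of keys per relation. Then CERTAINTY$(q)$ is in PTIME or is coNP-complete. Moreover, an algorithm determines from $q$ and the keys which case holds.*

*Proof.* We use induction on the number of atoms, the empty query being trivial. Choose an initial strong component $C$ of the attack graph.

- If $C$ is not tame, the problem is coNP-complete by Theorem 3 or Theorem 4.
- If CERTAINTY$(q_C)$ is coNP-complete, then so is CERTAINTY$(q)$, by Theorem 2.
- Otherwise, $C$ is tame and CERTAINTY$(q_C)$ is in PTIME. Then CERTAINTY$(q)$ is in PTIME by Theorems 2 and 6.

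Swaps, contests, and forks are witnessed by at most three valuations and three further facts. There are finitely many of these up to renaming values. So the attack graph can be computed and tameness can be decided. ∎
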